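# Relative Coverage for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative pessimism keeps an offline reinforcement learning (RL) algorithm from degrading an arbitrary reference policy. Its known performance bounds, however, need data that cover both the reference and the comparator from the first step to the last. We show that it is enough to cover the stretches on which the two differ. Our algorithm, CARP, never degrades the reference and competes with every policy that leaves and rejoins it through covered detours. The detours are unknown to the learner, and nothing before, between or after them has to be covered.

We also determine what this goal demands of function approximation. For model classes the rate is governed by a disagreement measure, and we prove a corresponding lower bound for every finite class of transition kernels. Linear MDPs are learnable with polynomially many samples. Under linear Bellman completeness no sample size suffices, even in dimension 4 and horizon 3. Finally, among the policies that are safe whatever the uncovered state-action pairs do and pay, one is best in all data-consistent MDPs at once, and CARP competes with it.

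## 1 Introduction

The standard guarantee of offline RL is to compete with any policy that the data cover (Jin et al., 2021; Xie et al., 2021; Uehara and Sun, 2022). In applications there is usually also a running policy, which must not be made worse and which need not have produced the data. ARMOR (Bhardwaj et al., 2023) handles such a *reference policy* by maximizing the worst-case value of $J_M(\pi)-J_M(\pi_{\rm ref})$ over data-consistent models $M$. It never degrades the reference, whatever the coverage.

Returning the reference is also safe, so the main question is how much can be gained. ARMOR's bound on the loss against a comparator contains the concentrability coefficients of both the comparator and the reference. The bound of Petrik et al. (2016) has the same form. These bounds say nothing about an uncovered reference, which is the case that motivates the method. A robot may run a long routine while the data record only a few of its subtasks. No complete policy is then covered, yet we would like to improve each recorded subtask.

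We formalize this goal as *relative coverage*, which asks for data only while the comparator and the reference are apart. We give an algorithm that attains it and remains safe. To our knowledge, this is the first guarantee with general function approximation in which both policies may repeatedly leave and re-enter the support of the data. Relative coverage also separates assumptions that all suffice under single-policy coverage. The sample complexities compare as follows.

| Assumption | Single-policy coverage (known) | Relative coverage (this paper) |
|---|---|---|
| Finite model class $\mathcal M$ | logarithmic in $\lvert\mathcal M\rvert$ | governed by disagreement, and can be linear in $\lvert\mathcal M\rvert$ (Theorems 4, 8) |
| Linear MDP | polynomial | polynomial (Corollary 7) |
| Linear Bellman completeness | polynomial | unbounded (Theorem 9) |

Proofs are in Appendices A–D, and related work is discussed in Appendix E.

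## 2 Preliminaries

**Markov Decision Process.** The states form finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and the action set $\mathcal A$ is finite. We write $x=(s,a)$. For $s\in\mathcal S_h$, a model $M$ specifies a finitely supported joint law $P_M(\cdot\mid x)$ of a reward $r\in[0,1]$ and a next state $s'\in\mathcal S_{h+1}\cup\{\perp\}$. Here $\perp$ ends the episode and $\mathcal S_{H+1}=\emptyset$. All functions of the state vanish at $\perp$.

Let $(\mathcal T_Mg)(x)=\mathbb E_M[r+g(s')\mid x]$ and $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$. Policies may randomize and may depend on past states and actions. We write $J_M(\pi)$ for the return, $V_M^\pi$ for the value function, and $d^\pi_M(x)$ for the probability of playing $x$. For the true model $M^\star$ we drop the subscript or write $\star$.

**Offline RL.** The dataset has $n_h\ge0$ tuples $(x,r,s')$ at layer $h$, with $x\sim\mu_h$ and $(r,s')\sim P_{M^\star}(\cdot\mid x)$. All tuples are independent. Put $n=\sum_hn_h$ and $\mu=\sum_h(n_h/n)\mu_h$. Let $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$, where a function on one layer is extended by zero.

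**Assumption 1 (Realizability).** The learner knows a finite class $\mathcal M$ that contains $M^\star$.

**Robust Policy Improvement.** The learner is given an arbitrary Markov policy $\pi_{\rm ref}$. Robust policy improvement (RPI) means that $J(\hat\pi)\ge J(\pi_{\rm ref})$ with high probability, for every hyperparameter in a range known in advance (Cheng et al., 2022; Bhardwaj et al., 2023).

## 3 Credited Adversarial Relative Pessimism (CARP)

CARP solves a relative pessimism game at every state, from the last layer to the first. Each improvement that it certifies is paid to the reference as a *credit* in the games at earlier layers.

The learner's moves are options (Sutton et al., 1999). An *option* $o$ maps each state to a distribution on $\mathcal A\times\{\mathsf{go},\mathsf{last}\}$. It acts until it has executed an action flagged $\mathsf{last}$, or until the episode ends. We write $R$ for the reward it collects and $s^+$ for the state in which it leaves the system. The *idle* option draws one action from $\pi_{\rm ref}$ and flags it $\mathsf{last}$.

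Given a credit function $\Gamma$ on states and two functions $w,q$ on state-action pairs, define

$$
\begin{aligned}
U[w](s)&=\Gamma(s)+w(s,\pi_{\rm ref}),\\
v^o[w,q](s)&=\textstyle\sum_a \big(o(a,\mathsf{go}\mid s)\,q(s,a)+o(a,\mathsf{last}\mid s)\,w(s,a)\big),\\
A^o[w,q](s)&=v^o[w,q](s)-w(s,\pi_{\rm ref}).
\end{aligned}
$$

A model $M$ determines such functions through the backward recursions

$$
w_M=\mathcal T_MU[w_M],\qquad q_M^o=\mathcal T_Mv^o[w_M,q^o_M].\tag{1}
$$

We abbreviate the resulting quantities as $U_M$, $v^o_M$ and $A^o_M$. Thus $U_M$ is the value of the reference when it receives $\Gamma$ at every state it visits, and

$$
v_M^o(s)=\mathbb E^o_M[R+U_M(s^+)\mid s].\tag{2}
$$

Let $\ell(M)$ be the likelihood of the data, and define the version space

$$
\mathcal M_\alpha=\Big\{M\in\mathcal M:\ \log\ell(M)\ge\max_{M'\in\mathcal M}\log\ell(M')-\alpha\Big\}.
$$

On layer $h$, the function $A^o_M$ involves $\Gamma$ only on later layers. So for $h=H,\dots,1$ and $s\in\mathcal S_h$, CARP can set

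$$
\Gamma(s)=\max_o\ \min_{M\in\mathcal M_\alpha}A^o_M(s).\tag{3}
$$

A maximizer $\hat o_s$ exists by compactness. The output $\hat\pi$ runs $\hat o_{s_1}$, and whenever an option leaves the system in a state $s$, it starts $\hat o_s$. We write $V^{\hat\pi}_M(s)$ for its value when an option starts at $s$.

**Proposition 1.** *For every $M\in\mathcal M_\alpha$, we have $V_M^{\pi_{\rm ref}}\le U_M\le V_M^{\hat\pi}$ at every state.*

Indeed, the idle option has $A^o_M=0$. Hence $\Gamma\ge0$, which gives the first inequality. By (3) we have $U_M(s)\le v_M^{\hat o_s}(s)$, and the second inequality follows from (2) by backward induction.

### 3.1 An Illustrative Toy Example

At $s_1$ the agent can either quit with reward $0.1$ or take the reference action, which pays $0$. That action leads to $z_1$ in the true model and to $z_2$ in a second model. At $z_1$ the reference action pays $0$ and the other action pays $1$. At $z_2$ both actions pay $0$. The data cover everything except the reference action at $s_1$.

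In the second model only quitting improves on the reference. ARMOR therefore quits at every sample size and gains $0.1$. CARP first certifies $\Gamma(z_1)=1$. At $s_1$, quitting would forfeit this credit in one plausible model, so CARP follows the reference, deviates at $z_1$, and gains $1$. Restarting the game at every state without credits would still lead to quitting.

CARP never learns whether its gain is $0$ or $1$. In general, the data do not determine $U_\star(s_1)$. Our analysis shows that this unknown number lies below $J(\hat\pi)$ and, up to a small error, above the return of every relatively covered comparator.

### 3.2 Theoretical Analysis

For an option $o$ started at $s$ in $M^\star$, let $\nu^o_s(x)$ and $e^o_s(x)$ be the probabilities of playing $x$ with flag $\mathsf{go}$ and with flag $\mathsf{last}$, respectively.

**Definition 2 (Relative concentrability).** A *detour* is a pair $(o,\bar o)$ of options, where the *shadow* $\bar o$ has action marginal $\pi_{\rm ref}$ at every state. A *plan* $\kappa$ assigns a detour $(o_s,\bar o_s)$ to every state. Its policy $\pi_\kappa$ chains the options $o_s$ in the same way as $\hat\pi$ chains the $\hat o_s$. The shadows are never executed. Let $\rho(s)$ be the probability that $\pi_\kappa$ starts an option at $s$, and put

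$$
\nu_s=\nu_s^{o_s}+\nu_s^{\bar o_s},\qquad \nu_\kappa=\sum_s\rho(s)\nu_s .
$$

The *relative concentrability* and the *mismatch* of $\kappa$ are

$$
C_\kappa=\sum_x\frac{\nu_\kappa(x)^2}{\mu(x)},\qquad m_\kappa=\sum_s\rho(s)\,\big\|e^{o_s}_s-e^{\bar o_s}_s\big\|_1,
$$

with $0/0=0$. Let $k_\kappa$ be the number of states with $\rho(s)\nu_s\neq0$.

A detour has zero mismatch when it rejoins the reference in distribution. Only pairs flagged $\mathsf{go}$ need coverage. An idle option with an idle shadow contributes to neither $C_\kappa$ nor $m_\kappa$, so following the reference through uncovered states is free. Every Markov policy is the policy of many plans, which differ in how the flags are placed.

Let $\mathrm{TV}_M(x)$ and $\mathrm{Hel}_M(x)$ be the total variation and Hellinger distances between $P_M(\cdot\mid x)$ and $P_{M^\star}(\cdot\mid x)$. We use the normalization $\mathrm{Hel}^2=\sum(\sqrt P-\sqrt{P'})^2$, so that $\mathrm{TV}\le\mathrm{Hel}$.

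**Definition 3 (Disagreement).** Let $\mathrm{Dis}(\epsilon)=\|b_\epsilon\|_\mu$, where

$$
b_\epsilon(x)=\max\{\mathrm{TV}_M(x):\ M\in\mathcal M,\ \|\mathrm{Hel}_M\|_\mu\le\epsilon\}.
$$

The ratio $\mathrm{Dis}(\epsilon)^2/\epsilon^2$ is an $L_2$ form of the disagreement coefficient (Hanneke, 2007; Foster et al., 2021). It involves the models only on the support of the data. If on each layer all the laws $P_M(\cdot\mid x)$ are linear in a common $d$-dimensional feature of $x$, then $\mathrm{Dis}(\epsilon)\le\sqrt{dH}\,\epsilon$ (Appendix A.1).

**Theorem 4 (Performance under relative coverage).** *Under Assumption 1, let $\alpha\ge\log(2|\mathcal M|/\delta)$ and $\epsilon=\sqrt{3\alpha/n}$. With probability at least $1-\delta$, every plan with $C_\kappa<\infty$ satisfies*

$$
J(\pi_\kappa)-J(\hat\pi)\le H\,m_\kappa+H\sqrt{C_\kappa}\,\min\big\{\mathrm{Dis}(\epsilon),\ \sqrt{k_\kappa}\,\epsilon\big\}.
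$$

The bound holds for all plans at once, so the learner need not know where the detours are. A single detour that starts at $s_1$ and never uses the flag $\mathsf{last}$ has $m_\kappa=0$, $k_\kappa=1$ and $\nu_\kappa=d^\pi+d^{\pi_{\rm ref}}$. This special case corresponds to the guarantee of ARMOR. Appendix A.4 extends the theorem to discounted MDPs and makes the comparison precise.

**Theorem 5 (Robust policy improvement).** *Under Assumption 1, with probability at least $1-\delta$, we have $V^{\hat\pi}(s)\ge V^{\pi_{\rm ref}}(s)$ for every state, every reference and every $\alpha\ge\log(2|\mathcal M|/\delta)$.*

## 4 A Critic-Based Implementation

The game (3) uses a model only through the critics in (1). These can be fitted directly if the function class can back up the credit, which is a nonlinear function of the state. The following condition, used by Wang et al. (2020), ensures this.

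**Assumption 2 (Completeness for all targets).** The learner knows classes $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[0,H-h+1]$ such that $\mathcal Tg\in\mathcal F_h$ for every $g:\mathcal S_{h+1}\to[0,H-h]$. Each $\mathcal F_h$ is covered by $\mathcal N$ sup-norm balls of radius $1/n$.

Let $L_h(f,g)$ be the sum of $(f(x)-r-g(s'))^2$ over the data at layer $h$, and let

$$
\mathcal F_h(g)=\Big\{f\in\mathcal F_h:\ L_h(f,g)\le\inf_{f'\in\mathcal F_h}L_h(f',g)+\alpha\Big\}.
$$

Let $\mathcal C_h(o)$ consist of the pairs $(w,q)$, defined on layers $h,\dots,H$, such that $w_t\in\mathcal F_t(U[w])$ and $q_t\in\mathcal F_t(v^o[w,q])$ for all $t\ge h$. Given a finite set $\mathcal O$ of options that includes the idle one, replace (3) by

$$
\Gamma(s)=\max_{o\in\mathcal O}\ \inf_{(w,q)\in\mathcal C_h(o)}A^o[w,q](s).\tag{4}
$$

Define $\mathrm{Dis}_{\mathcal F}(\epsilon)=\|b^{\mathcal F}_\epsilon\|_\mu$, where for $x$ in layer $h$,

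$$
b^{\mathcal F}_\epsilon(x)=\sup\{|f(x)-f'(x)|:\ f,f'\in\mathcal F_h,\ \|f-f'\|_\mu\le\epsilon\}.
$$

**Theorem 6.** *Under Assumption 2, let $\alpha\ge cH^2\log(2H\mathcal N|\mathcal O|/\delta)$ for a suitable absolute constant $c$. With probability at least $1-\delta$, we have $V^{\hat\pi}\ge V^{\pi_{\rm ref}}$ at every state, and every plan with $C_\kappa<\infty$ and all $o_s\in\mathcal O$ satisfies*

$$
J(\pi_\kappa)-J(\hat\pi)\le H\,m_\kappa+\sqrt{C_\kappa}\ \mathrm{Dis}_{\mathcal F}\big(2\sqrt{\alpha/n}\big).
$$

In a *linear MDP* (Jin et al., 2020) there is a known feature $\phi(x)\in\mathbb R^d$ with $\|\phi\|_2\le1$. On each layer, the mean reward and every function $x\mapsto\mathbb E[g(s')\mid x]$ with $|g|\le1$ are linear in $\phi$, with coefficients of norm at most $\sqrt d$. In this case the restriction on the comparator's options can be removed.

**Corollary 7 (Linear MDPs).** *For suitable $\mathcal O$ and $\alpha$, with probability at least $1-\delta$, we have $J(\hat\pi)\ge J(\pi_{\rm ref})$, and every plan satisfies*

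$$
J(\pi_\kappa)-J(\hat\pi)\le H\,m_\kappa+\widetilde O\big(dH^2\sqrt{C_\kappa/n}\big)+1/n.
$$

*Here $\widetilde O$ hides logarithms of $d$, $H$, $n$, $|\mathcal A|$ and $1/\delta$.*

## 5 Lower Bounds

The next two results apply to all algorithms, with no restriction on computation or on the output policy. The first shows that the disagreement term is necessary for every class of kernels.

**Theorem 8 (Disagreement is necessary).** *Let $\mathcal P$ be a finite class of kernels from a finite set $\mathcal Z$ to a finite set $\mathcal Y$. Let $P_0\in\mathcal P$, and let $\lambda$ be a distribution on $\mathcal Z$. Define $\mathrm{Dis}_0$ as in Definition 3, with $(\mathcal P,P_0,\lambda)$ in place of $(\mathcal M,M^\star,\mu)$. For every $n$ there are a reference, a data distribution and a horizon-3 class $\mathcal M$ with $|\mathcal M|\le|\mathcal P|$ such that:*

1. *Every algorithm has expected loss at least $\frac18\mathrm{Dis}_0(1/\sqrt{2n})$ in some model of $\mathcal M$, against a plan with $m_\kappa=0$ and $C_\kappa\le4$.*
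2. *In every model of $\mathcal M$, with probability at least $1-\delta$, CARP with $\alpha=\log(2|\mathcal M|/\delta)$ loses at most $5\,\mathrm{Dis}_0(\sqrt{6\alpha/n})$ against all such plans.*

For example, let $\lambda$ be uniform on $K$ points. Let $P_0$ always output $0$, and let $P_i$ output $1$ at point $i$ and $0$ elsewhere. The loss is then at least $1/8$ whenever $n\le K/4$. So the number of samples must be linear in the number of models, whereas a logarithmic number suffices under single-policy coverage.

The second result shows that Assumption 2 cannot be weakened to ordinary Bellman completeness. Call features *Bellman complete* if $\mathcal T[f(\cdot,\pi)]$ is linear for every linear $f$ and every policy $\pi$ that is constant, greedy for a linear function, or softmax for a linear function. Greedy policies break ties uniformly. This condition includes closure under the Bellman optimality operator.

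**Theorem 9 (Bellman completeness is insufficient).** *For every even $n$ there is a family of horizon-3 MDPs that share a reference, a data distribution, and known, bounded, Bellman complete features of dimension at most 4, with the following property. Every algorithm has expected loss at least $1/20$ in some member of the family, against a plan with $m_\kappa=0$, $C_\kappa\le24$ and $k_\kappa\le3$. The options $o_s$ of this plan belong to a known set of size 3.*

Corollary 7 and Theorem 9 give an unbounded statistical separation between linear MDPs and linear Bellman completeness with known features. The reason is that two actions can lead to the same mean features while only one of them leads to states where a later improvement can be certified.

## 6 Discussion

*Is there a best way to improve an uncovered reference?*

Bhardwaj et al. (2023) ask whether repeating relative pessimism leads to the best policy that can be learned offline, and they find many incomparable fixed points. Some incomparability is unavoidable. If the reference is known to earn $0$, two uncovered actions are both safe and neither is better than the other. The next theorem shows that it all comes from such bets on uncovered pairs.

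Let $\mathcal K$ be the support of $\mu$. A *completion* is any MDP on the same states and actions that agrees with $M^\star$ on $\mathcal K$. Call a policy $\pi$ *neutral* if $d^\pi_M(x)=d^{\pi_{\rm ref}}_M(x)$ for every completion $M$ and every $x\notin\mathcal K$. A policy that never degrades the reference when rewards outside $\mathcal K$ may be arbitrary real numbers must be neutral. This is because its improvement is affine in those rewards, with slope $d^\pi_M-d^{\pi_{\rm ref}}_M$.

**Theorem 10 (A best neutral policy).** *There is a plan $\kappa^\circ$ whose policy is neutral and which, in every completion $M$, has $m_{\kappa^\circ}=0$, $C_{\kappa^\circ}<\infty$, and*

$$
J_M(\pi_{\kappa^\circ})\ge J_M(\pi)\quad\text{for every neutral, possibly history-dependent, policy }\pi .
$$

By Theorem 4, for fixed $\mu$ and $\mathcal M$, CARP competes with all neutral policies at rate $n^{-1/2}$.

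**Covering the true occupancy difference is not enough.** One might try to replace Definition 2 by a bound on $|d^\pi-d^{\pi_{\rm ref}}|/\mu$. No algorithm can meet that benchmark.

Let an uncovered first step lead to $z_1$ or $z_2$. At $z_i$ the reference moves to $y_i$ with reward $0$, and a swap action moves to $y_{3-i}$ with reward $1/2$. Only these four pairs are covered. In model $0$, the two states $z_i$ are equally likely and the final rewards are $0$. Always swapping then changes the occupancy only on the data. In model $i\in\{1,2\}$, the first step leads to $z_i$, and the final reward is $1$ at $y_i$ and $0$ at $y_{3-i}$.

The data have the same law in all three models. A learner that swaps at $z_i$ with probability $p_i$ loses $(2-p_1-p_2)/4$ against swapping in model $0$, and $p_i/2$ against the reference in model $i$. One of these losses is at least $1/4$. This is why a detour must rejoin the reference conditionally on its starting state.

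**Fixed points of relative pessimism can still be improved.** Remove the quit action from the example of Section 3.1. The reference is then a fixed point of ARMOR, since no policy has positive worst-case improvement. CARP gains $1$ in one model and loses nothing in the other.

## 7 Conclusion

A reference policy can be improved safely from data that cover only the changes. This is possible with model classes of small disagreement and in linear MDPs, and impossible under Bellman completeness alone.

The results have **limitations**. They are statistical, and we give no efficient solver for (3); the original relative pessimism game is already NP-hard (Petrik et al., 2016). The output policy must remember where its current option began. The radii in the two parts of Theorem 8 differ by a factor of order $\sqrt{\log(|\mathcal M|/\delta)}$, and we have not optimized the dependence on $H$. CARP also does not beat ARMOR on every instance: in the second model of Section 3.1 it forgoes the reward $0.1$.

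## References

- Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber (2001). A unified approach to approximating resource allocation and scheduling. *JACM*.
- Bhardwaj, Xie, Boots, Jiang and Cheng (2023). Adversarial model for offline reinforcement learning. arXiv:2302.11048.
- Chen, Modi, Krishnamurthy, Jiang and Agarwal (2022). On the statistical efficiency of reward-free exploration in non-linear RL. arXiv:2206.10770.
- Cheng, Xie, Jiang and Agarwal (2022). Adversarially trained actor critic for offline reinforcement learning. *ICML*.
- El-Yaniv and Wiener (2012). Active learning via perfect selective classification. *JMLR*.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Foster, Rakhlin, Simchi-Levi and Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.
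- Golowich and Moitra (2024). The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686.
- Hanneke (2007). A bound on the label complexity of agnostic active learning. *ICML*.
- C. Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Y. Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Krishnamurthy, Gangwani, Katariya, Kveton, Modi and Rangi (2023). Selective uncertainty propagation in offline RL. arXiv:2302.00284.
- Laroche, Trichelair and Tachet des Combes (2019). Safe policy improvement with baseline bootstrapping. *ICML*.
- Liu, Snyder and Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Narang, Wagenmaker, Ratliff and Jamieson (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
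- Petrik, Chow and Ghavamzadeh (2016). Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842.
- Sharma, Benac, Parbhoo and Doshi-Velez (2024). Decision-point guided safe policy improvement. arXiv:2410.09361.
- Sutton, Precup and Singh (1999). Between MDPs and semi-MDPs. *Artificial Intelligence*.
- Uehara and Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226.
- Wang, Salakhutdinov and Yang (2020). Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*.
- Xie, Cheng, Jiang, Mineiro and Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. arXiv:2106.06926.
- Zhang (2006). From $\varepsilon$-entropy to KL-entropy. *Annals of Statistics*.
- Ziebart, Bagnell and Dey (2010). Modeling interaction via the principle of maximum causal entropy. *ICML*.

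## A Proofs for Section 3

### A.1 Technical Tools

We write $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$. For an option $o$ and a pair $(w,q)$, define the Bellman residuals in the true model by

$$
\mathcal E_w=w-\mathcal TU[w],\qquad \mathcal E_q=q-\mathcal Tv^o[w,q].
$$

**Lemma 11 (Cancellation).** *For every detour $(o,\bar o)$, state $s$ and pair $(w,q)$,*

$$
A^o[w,q](s)-A^o_\star(s)=\langle\nu^o_s,\mathcal E_q\rangle-\langle\nu^{\bar o}_s,\mathcal E_w\rangle+\langle e^o_s-e^{\bar o}_s,\,w-w_\star\rangle .
$$

*Proof.* Let $D=w-w_\star$. The credit cancels in $U[w]-U_\star$, so (1) gives

$$
D(x)=\mathcal E_w(x)+\mathbb E[D(s',\pi_{\rm ref})\mid x].
$$

Since $\bar o$ has action marginal $\pi_{\rm ref}$, we can split $D(s,\pi_{\rm ref})$ according to the flag of $\bar o$. Apply the last display repeatedly to the terms flagged $\mathsf{go}$, and leave the other terms unexpanded. This yields

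$$
D(s,\pi_{\rm ref})=\langle\nu^{\bar o}_s,\mathcal E_w\rangle+\langle e^{\bar o}_s,D\rangle .
$$

Similarly, $(q-q^o_\star)(x)=\mathcal E_q(x)+\mathbb E[(v^o[w,q]-v^o_\star)(s')\mid x]$. Expanding along $o$ yields

$$
(v^o[w,q]-v^o_\star)(s)=\langle\nu^o_s,\mathcal E_q\rangle+\langle e^o_s,D\rangle .
$$

Subtract the two identities. ∎

The next lemma covers both versions of CARP. Indeed, (3) is the case of (4) in which $\mathcal O$ contains all options and $\mathcal C_h(o)=\{(w_M,q^o_M):M\in\mathcal M_\alpha\}$.

**Lemma 12 (Comparison).** *Suppose that each $\mathcal C_h(o)$ contains $(w_\star,q_\star^o)$ and that its members take values in $[0,H]$. Then $V^{\pi_{\rm ref}}\le U_\star\le V^{\hat\pi}$. Moreover, every plan with all $o_s\in\mathcal O$ satisfies*

$$
J(\pi_\kappa)-J(\hat\pi)\le Hm_\kappa+\sum_{h}\sum_{s\in\mathcal S_h}\rho(s)\sup_{(w,q)\in\mathcal C_h(o_s)}\Big(\langle\nu^{o_s}_s,|\mathcal E_q|\rangle+\langle\nu^{\bar o_s}_s,|\mathcal E_w|\rangle\Big).
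$$

*Proof.* The idle option gives $\Gamma\ge0$. Inserting the true pair in (4) gives $U_\star(s)\le v_\star^{\hat o_s}(s)$. The first claim follows as in Proposition 1.

For the second, let

$$
\mathrm{gap}(s)=A_\star^{o_s}(s)-\Gamma(s)=\mathbb E^{o_s}[R+U_\star(s^+)\mid s]-U_\star(s).
$$

Each option of $\pi_\kappa$ starts where the previous one ends. Summing over an episode, the terms $U_\star$ therefore telescope, and

$$
J(\pi_\kappa)-J(\hat\pi)\le J(\pi_\kappa)-U_\star(s_1)=\sum_s\rho(s)\,\mathrm{gap}(s).\tag{5}
$$

This step holds for every plan. If $o_s\in\mathcal O$, then (4) gives

$$
\mathrm{gap}(s)\le\sup_{(w,q)\in\mathcal C_h(o_s)}\big(A^{o_s}_\star(s)-A^{o_s}[w,q](s)\big).
$$

Now apply Lemma 11 and the bound $|w-w_\star|\le H$. ∎

**Lemma 13 (Linear widths).** *Let $\Sigma_h=\sum_x\mu(x)\phi(x)\phi(x)^\top$, where the sum is over layer $h$, and let $l(x)=\phi(x)^\top\Sigma_h^{\dagger}\phi(x)$. If $f$ is linear on layer $h$ and $\mu(x)>0$, then $f(x)^2\le l(x)\|f\|_\mu^2$. Also, $\sum_x\mu(x)l(x)\le d$ on each layer.*

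*Proof.* The vector $\phi(x)$ lies in the range of $\Sigma_h$, so the first claim is Cauchy–Schwarz. The sum in the second claim equals the rank of $\Sigma_h$. ∎

Hence $\mathrm{Dis}_{\mathcal F}(\epsilon)\le\sqrt{dH}\,\epsilon$ for linear classes. For linear models, apply the lemma to $f=(P_M-P_{M^\star})(E\mid\cdot)$, where the event $E$ attains $\mathrm{TV}_M(x)$. This gives the same bound on $\mathrm{Dis}(\epsilon)$.

### A.2 MLE Guarantees

The following argument is standard (Zhang, 2006).

**Lemma 14.** *Let $L=\log(2|\mathcal M|/\delta)$. With probability at least $1-\delta$, for all $\alpha\ge L$, we have $M^\star\in\mathcal M_\alpha$, and every $M\in\mathcal M_\alpha$ satisfies $\|\mathrm{Hel}_M\|_\mu^2\le3\alpha/n$.*

*Proof.* Let $Z_M=\ell(M)/\ell(M^\star)$. Then $\mathbb EZ_M\le1$ and

$$
\mathbb E\sqrt{Z_M}=\prod_h\big(1-\tfrac12\mathbb E_{\mu_h}\mathrm{Hel}_M^2\big)^{n_h}\le\exp\big(-\tfrac n2\|\mathrm{Hel}_M\|^2_\mu\big).
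$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ every $M$ satisfies both $\log Z_M\le L$ and $n\|\mathrm{Hel}_M\|_\mu^2\le2L-\log Z_M$. The first inequality gives $M^\star\in\mathcal M_\alpha$. The second completes the proof, since $-\log Z_M\le\alpha$ for $M\in\mathcal M_\alpha$. ∎

### A.3 Proof of Main Theorems

*Proof of Theorems 4 and 5.* Work on the event of Lemma 14, which does not depend on the reference. Theorem 5 is Proposition 1 applied to $M^\star$.

Let $M\in\mathcal M_\alpha$. By Proposition 1 and (2), both $U_M$ and $v^o_M$ lie in $[0,H-h+1]$ on layer $h$. So Lemma 12 applies. The residuals of $(w_M,q_M^o)$ are $(\mathcal T_M-\mathcal T)U_M$ and $(\mathcal T_M-\mathcal T)v^o_M$, and each is at most $H\,\mathrm{TV}_M$ in absolute value. Therefore

$$
J(\pi_\kappa)-J(\hat\pi)\le Hm_\kappa+H\sum_s\rho(s)\max_{M\in\mathcal M_\alpha}\langle\nu_s,\mathrm{TV}_M\rangle.\tag{6}
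$$

We bound the sum in two ways. First, $\mathrm{TV}_M\le b_\epsilon$, so the sum is at most $\langle\nu_\kappa,b_\epsilon\rangle\le\sqrt{C_\kappa}\,\mathrm{Dis}(\epsilon)$.

Second, let $C_s=\sum_x(\rho(s)\nu_s(x))^2/\mu(x)$. By Cauchy–Schwarz the sum is at most $\epsilon\sum_s\sqrt{C_s}\le\epsilon\sqrt{k_\kappa\sum_sC_s}$. Since the $\nu_s$ are nonnegative, $\sum_sC_s\le C_\kappa$. ∎

### A.4 Discounted MDPs

Consider a finite discounted MDP with $n$ independent samples from $\mu$. Put $V_{\max}=1/(1-\gamma)$ and $\mathcal T_Mg=\mathbb E_M[r+\gamma g(s')]$. Let $\rho$, $\nu$ and $e$ denote expected discounted counts. The equations (1) have unique solutions, and (3) becomes a fixed-point equation $\Gamma=\Psi(\Gamma)$.

This equation has a solution. The map $\Psi$ is nonnegative. It is also continuous, because $A_M^o$ is affine in $\Gamma$ with uniformly bounded coefficients. By Brouwer's theorem, some $\Gamma\in[0,V_{\max}]^{\mathcal S}$ satisfies $\Gamma=\min\{\Psi(\Gamma),V_{\max}\}$. Then $U_M(s)\le v^{\hat o_s}_M(s)$ for all $M\in\mathcal M_\alpha$, and iterating gives $U_M\le V_M^{\hat\pi}\le V_{\max}$. Consequently $v_M^o\le V_{\max}$ for every option. Hence $\Psi(\Gamma)\le V_{\max}$, and $\Gamma=\Psi(\Gamma)$.

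The expansions in Lemma 11 and in (5) now converge geometrically. So Theorems 4 and 5 and inequality (6) hold with $V_{\max}$ in place of $H$. For a single endless detour that follows $\pi$, inequality (6) gives

$$
J(\pi)-J(\hat\pi)\le\frac{V_{\max}}{1-\gamma}\Big(\sqrt{\mathfrak C(\pi)}+\sqrt{\mathfrak C(\pi_{\rm ref})}\Big)\sqrt{\frac{3\alpha}{n}},\qquad
\mathfrak C(\pi)=\max_{M\in\mathcal M}\frac{\mathbb E_{d^\pi}\mathrm{TV}_M^2}{\mathbb E_\mu\mathrm{TV}_M^2},
$$

where $d^\pi$ is now the normalized discounted occupancy. This is the absolute performance bound of Bhardwaj et al. (2023), except that we fit rewards by likelihood and they use a squared loss.

## B Proofs for Section 4

*Proof of Theorem 6.* We first bound the regression targets. Let $(w,q)\in\mathcal C_h(o)$ and $s\in\mathcal S_h$. The constraints on $w$ do not involve $o$, and the sets $\mathcal F_t(g)$ are never empty. So some $q'$ satisfies $(w,q')\in\mathcal C_h(\hat o_s)$. By (4),

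$$
0\le U[w](s)\le v^{\hat o_s}[w,q'](s)\le H-h+1 .
$$

The value $v^o[w,q](s)$ lies in the same interval.

Now fix $h$ and condition on the data of the later layers. This fixes $\Gamma$ on those layers. It also fixes the set $\mathcal G$ of all targets $U[w]$ and $v^o[w,q]$ on $\mathcal S_{h+1}$, where $o\in\mathcal O$ and $(w,q)\in\mathcal C_{h+1}(o)$. For $h=H$ the only target is zero. The set $\mathcal G$ is covered by $\mathcal N+|\mathcal O|\mathcal N^2$ sup-norm balls of radius $1/n$.

For $f\in\mathcal F_h$ and $g\in\mathcal G$, put $y=r+g(s')$ and $Z=(f(x)-y)^2-(\mathcal Tg(x)-y)^2$. Then

$$
|Z|\le H^2,\qquad \mathbb EZ^2\le4H^2\,\mathbb EZ,\qquad n_h\mathbb EZ=n\|f-\mathcal Tg\|_\mu^2 .
$$

Apply Bernstein's inequality to one representative pair $(f,g)$ from each pair of covering balls, and take a union bound. Passing to any other pair in the same balls changes $\sum Z$ and $n_h\mathbb EZ$ by $O(H)$. Thus, for $c$ large enough, with probability at least $1-\delta/H$,

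$$
L_h(f,g)-L_h(\mathcal Tg,g)\ge\tfrac n2\|f-\mathcal Tg\|_\mu^2-\alpha\qquad\text{for all }f\in\mathcal F_h,\ g\in\mathcal G .
$$

Assume this for all $h$. Since $\mathcal Tg\in\mathcal F_h$, it has two consequences.

First, $\mathcal Tg\in\mathcal F_h(g)$. By backward induction, $(w_\star,q^o_\star)\in\mathcal C_h(o)$ for all $h$ and $o$, so Lemma 12 applies.

Second, every $f\in\mathcal F_h(g)$ has $\|f-\mathcal Tg\|_\mu\le\epsilon$, where $\epsilon=2\sqrt{\alpha/n}$. So all residuals in Lemma 12 are bounded pointwise by $b_\epsilon^{\mathcal F}$. The loss is therefore at most $Hm_\kappa+\langle\nu_\kappa,b_\epsilon^{\mathcal F}\rangle$, and Cauchy–Schwarz finishes the proof. ∎

For Corollary 7, let $\Phi_s(o)\in\mathbb R^{2dH}$ list the vectors $\sum_x\nu^o_s(x)\phi(x)$ and $\sum_xe^o_s(x)\phi(x)$, with the sums taken over each layer separately. We match these features by maximum causal entropy (Ziebart et al., 2010).

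**Lemma 15.** *For $\eta\in(0,1)$ there is a set $\mathcal O$ of options, independent of the rewards and transitions, with $\log|\mathcal O|=O(dH\log(2dH|\mathcal A|/\eta))$ and the following property. In every linear MDP with feature $\phi$, for every state $s$ and option $o$, some $o'\in\mathcal O$ has $\|\Phi_s(o')-\Phi_s(o)\|_2\le\eta$.*

*Proof.* Let $\mathrm{Ent}(o')\in[0,H\log(2|\mathcal A|)]$ be the expected sum of the entropies of the choices made by $o'$ from $s$. It is a continuous concave function of the occupancy $(\nu_s^{o'},e_s^{o'})$, which ranges over a polytope. Put $\tau=\eta/(2H\log(2|\mathcal A|))$. The function

$$
\langle\theta,\Phi_s(o')-\Phi_s(o)\rangle+\tau\,\mathrm{Ent}(o')
$$

has a saddle point when it is maximized over occupancies and minimized over $\|\theta\|_2\le1$. The choice $o'=o$ shows that the value is nonnegative. Hence the maximizer satisfies $\|\Phi_s(o')-\Phi_s(o)\|_2\le\eta/2$.

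The maximizer is also a best response to $\theta$. It therefore solves an entropy-regularized control problem whose rewards are linear and lie in $[-1,1]$. So it has the same occupancy as the softmax of $Q/\tau$, where $Q$ is the optimal regularized action value. The regularized state values are at most $2H$ in absolute value. By the linear MDP property, $Q$ is linear in $\phi$ for each layer and flag, with coefficients of norm at most $3H\sqrt d$.

Thus $o'$ is a softmax option described by $2H$ vectors of norm at most $3H\sqrt d/\tau$. Moving each vector by at most $\xi$ changes each choice distribution by $O(\xi)$ in $\ell_1$, and changes $\Phi_s$ by $O(H^2\xi)$. Take $\mathcal O$ to be given by a net, with $\xi$ a small constant multiple of $\eta/H^2$. ∎

*Proof of Corollary 7.* Let $\mathcal F_h$ consist of the linear functions with the required range and with coefficient norm at most $H\sqrt d$. Assumption 2 holds with $\log\mathcal N=\widetilde O(d)$. Take $\mathcal O$ from Lemma 15 with $\eta=1/(5H^{5/2}\sqrt d\,n)$, and add the idle option. Theorem 6 then allows $\alpha=\widetilde O(dH^3)$. Work on the event used in its proof.

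Fix any plan and a state $s\in\mathcal S_h$, and let $o'\in\mathcal O$ approximate $o_s$. Let $\bar r$ be the mean reward, so that $v_\star^{o'}(s)=\langle\nu_s^{o'},\bar r\rangle+\langle e^{o'}_s,w_\star\rangle$. For $(w,q)\in\mathcal C_h(o')$, Lemma 11 applied to the detour $(o',\bar o_s)$ gives

$$
A^{o'}[w,q](s)=\langle\nu^{o'}_s,\bar r+\mathcal E_q\rangle+\langle e_s^{o'},w\rangle-w_\star(s,\pi_{\rm ref})-\langle\nu_s^{\bar o_s},\mathcal E_w\rangle-\langle e_s^{\bar o_s},w-w_\star\rangle .
$$

On each layer, $\bar r+\mathcal E_q$ and $w$ are linear with coefficient norm at most $3H\sqrt d$. So replacing $(\nu_s^{o'},e_s^{o'})$ by $(\nu_s^{o_s},e_s^{o_s})$ changes the right side by at most $3H\sqrt{2dH}\,\eta\le1/(Hn)$. Since $\Gamma(s)\ge\inf_{(w,q)}A^{o'}[w,q](s)$, we obtain

$$
\mathrm{gap}(s)\le\langle\nu_s,b^{\mathcal F}_\epsilon\rangle+H\|e_s^{o_s}-e_s^{\bar o_s}\|_1+\frac1{Hn}.
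$$

Insert this in (5), and use $\sum_s\rho(s)\le H$ and $\mathrm{Dis}_{\mathcal F}(\epsilon)\le\sqrt{dH}\,\epsilon$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 8

Let $b(z)$ be the largest value of $\mathrm{TV}(P(z),P_0(z))$ over the kernels $P\in\mathcal P$ with $\|\mathrm{Hel}(P,P_0)\|_\lambda^2\le1/(2n)$, and let $P_z$ attain it. Put $B=\|b\|_\lambda=\mathrm{Dis}_0(1/\sqrt{2n})$. If $B=0$, a single model with zero rewards suffices. Otherwise define $\eta(z)=\lambda(z)b(z)/B$, which has total mass at most $1$. Let $\mathcal Z_P=\{z:\eta(z)>0,\ P_z=P\}$, and note that $\mathcal Z_{P_0}$ is empty.

**Construction.** The layers are $\{s_1\}$, $\mathcal Z$ and $\mathcal Z\times\mathcal Y$. There are two actions, $0$ and $1$, and they matter only in layer 2. The reference plays $0$, and the first step pays nothing.

Each model has a kernel $P\in\mathcal P$. At $z$, action $0$ pays $0$ and moves to $(z,y)$ with $y\sim P_0(z)$. Action $1$ pays $b(z)/2$ and moves to $(z,y)$ with $y\sim P(z)$. All data lie in layer 2, with $z\sim\lambda$ and a uniform action. The models are as follows.

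- The model $M_0$ has kernel $P_0$. Its first step has law $\eta$, with the remaining mass sent to $\perp$. Its final rewards are zero.
- For each nonempty $\mathcal Z_P$, the model $M_P$ has kernel $P$. Its first step has law $\eta(\cdot\mid\mathcal Z_P)$. Its final reward is $\mathbf 1\{P_0(y\mid z)>P(y\mid z)\}$.

At a reachable state $z$, the advantage of action $1$ is $b(z)/2$ in $M_0$ and $-b(z)/2$ in $M_P$.

In $M_P$ the comparator is the idle plan. In $M_0$ the comparator is idle at $s_1$. At $z$ it plays $(1,\mathsf{go}),(0,\mathsf{last})$, with shadow $(0,\mathsf{go}),(0,\mathsf{last})$. This plan has $m_\kappa=0$ and $C_\kappa=4\sum_z\eta(z)^2/\lambda(z)=4$.

**Lower bound.** The squared Hellinger distance is subadditive over independent samples. So the laws of the data under $M_0$ and $M_P$ have squared Hellinger distance at most $1/4$, and total variation at most $1/2$. If $p(z)$ is the probability that the output plays $1$ at $z$, it follows that

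$$
\mathbb E_{M_0}[1-p(z)]+\mathbb E_{M_P}[p(z)]\ge\tfrac12 .
$$

Take $P=P_z$, multiply by $\eta(z)b(z)/2$, and sum over the $z$ with $\eta(z)>0$. The expected losses then satisfy

$$
\mathrm{Loss}(M_0)+\sum_P\eta(\mathcal Z_P)\,\mathrm{Loss}(M_P)\ge\tfrac14\sum_z\eta(z)b(z)=\tfrac B4 .
$$

The weights on the left sum to at most $2$, so some loss is at least $B/8$.

**Upper bound.** In $M_P$ the reference is optimal, so Theorem 5 gives zero loss. In $M_0$, the models disagree on the data only at action $1$, which carries half of the mass. Hence $\mathrm{Dis}(\epsilon)\le\mathrm{Dis}_0(\sqrt2\epsilon)/\sqrt2$. Apply Theorem 4 with $H=3$ and $C_\kappa\le4$. ∎

### C.2 Proof of Theorem 9

**Construction.** The actions are $(i,j)\in\{0,1\}^2$, and the reference always plays $00$. Let $K=5n^2$, $\mathcal S_2=[2K]$ and $\mathcal S_3=\{\pm1\}^2$. The features are the one-hot encoding of the action in layer 1 and the constant $1$ in layer 2. In layer 3 they are

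$$
\phi\big((u,u'),(i,j)\big)=(1,\ i+j,\ iu+ju').
$$

A model is indexed by a set $Y\subset[2K]$ of size $K$, an action $a^\star\in\{01,10\}$, and $\sigma\in\{0,+1,-1\}$. Call the other member of $\{01,10\}$ the *decoy*.

- In layer 1, actions $01$ and $10$ pay $1/6$ and the others pay $0$. The decoy leads to a uniform state outside $Y$. Every other action leads to a uniform state in $Y$.
- In layer 2, there is no reward and actions have no effect. If $\sigma=0$, a state in $Y$ moves to $(u,-u)$ and a state outside $Y$ moves to $(u,u)$, where $u$ is a uniform sign. If $\sigma\ne0$, every state moves to $(\sigma,\sigma)$.
- In layer 3, the reward is $\frac12+\frac{i+j}{12}-\frac{\sigma(iu+ju')}{6}$, which lies in $[0,1]$.

Half of the data lie in layer 1, with uniform actions. The other half are uniform on the four layer-3 pairs with $u'=-u$ and $i=j$. On these pairs the reward does not depend on $\sigma$.

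**Completeness.** Every function on layer 1 is linear, and the reward in layer 3 is linear. It remains to check layer 2.

A linear function on layer 3 is a function of $(i,u)$ plus a function of $(j,u')$. So under a constant, greedy or softmax policy $\pi$, the law of $i$ depends only on $u$, and the law of $j$ depends only on $u'$. For linear $f$, it follows that $f((u,u'),\pi)$ is a function of $u$ plus a function of $u'$. In each model, the marginal laws of $u$ and $u'$ are the same from all states of layer 2. Hence $\mathcal T[f(\cdot,\pi)]$ is constant on layer 2, as required.

**Comparator.** For $a\in\{01,10\}$, let the option $o_a$ play $(a,\mathsf{go})$ in layer 1, $(00,\mathsf{last})$ in layer 2, and $(11,\mathsf{go})$ in layer 3. Its shadow uses the same flags and plays $00$. The plan uses $o_{a^\star}$ at $s_1$, and also in layer 3 if $\sigma=0$. It is idle elsewhere.

This plan has $m_\kappa=0$, $k_\kappa\le3$ and $C_\kappa\le8(1+1+4\cdot\frac14)=24$. At each step it collects the largest reward available at any reachable state of that layer. So the shortfall of any other policy is nonnegative at every step.

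**Loss.** Draw $Y$ and $a^\star$ uniformly. Independently, let $\sigma=0,+1,-1$ with probabilities $\frac23,\frac16,\frac16$. Generate the data, run the algorithm, and play one test episode with its output.

Represent $Y$ as $\psi(\{0\}\times[K])$ for a uniform bijection $\psi:\{0,1\}\times[K]\to[2K]$. The $t$-th layer-2 state that is drawn, in the data or in the test episode, is $\psi(c_t,I_t)$. Here $c_t$ indicates that the decoy was played, and the $I_t$ are independent and uniform on $[K]$. There are $n/2+1$ draws, so the $I_t$ are distinct with probability at least $9/10$. Condition on this event, which is independent of the model.

Each new layer-2 state is now uniform among those not yet seen, whatever $c_t$ is. Let $\omega$ consist of the data, the output policy, and the test episode up to its second action. Then $\omega$ is independent of $(a^\star,\sigma)$. Fix $\omega$, and measure losses in units of $1/6$.

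If the first test action is $00$ or $11$, the loss is at least $1$. Otherwise, let $t_\pm$ be the expected value of $(i+j)/2$ when the third state is $(\pm1,\pm1)$. For each sign there are two relevant cases.

- With probability $\frac23\cdot\frac12\cdot\frac12=\frac16$, we have $\sigma=0$, the first action was the decoy, and the third state is $(\pm1,\pm1)$. The loss is then $1-t_\pm$.
- With probability $\frac16$, we have $\sigma=\pm1$. The loss is then $t_\pm$.

The four cases are disjoint, and together they contribute $1/3$. The expected loss, averaged over the family, is therefore at least $\frac9{10}\cdot\frac13\cdot\frac16=\frac1{20}$. ∎

## D Proofs for Section 6

*Proof of Theorem 10.* Run a policy from $s$ until it first plays a pair outside $\mathcal K$, or until the episode ends. Let $e$ be the sub-probability law of that pair, and let $W$ be the expected reward collected before it. Neither depends on the completion. Write $\bar e_s$ and $\bar W_s$ for their values under the reference, and define

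$$
G(s)=\max\{W-\bar W_s:\ e=\bar e_s\},
$$

where the maximum is over all policies. This is a feasible linear program over the occupancies of the stopped process, so a Markov policy attains it.

Let $o_s$ be that policy and let $\bar o_s$ be the reference, both with flag $\mathsf{last}$ exactly on the pairs outside $\mathcal K$. This defines $\kappa^\circ$. Its mismatch is zero, and $\nu_{\kappa^\circ}$ is supported on $\mathcal K$.

The *trace* of an episode is the list of its pairs outside $\mathcal K$, each followed by its next state. Consider a list $\omega=(x_1,y_1,\dots,x_j,y_j)$, in increasing order of layers, with all $y_i\neq\perp$. Put $y(\omega)=y_j$ and $y(\emptyset)=s_1$. Under a policy $\pi$, the probability that the trace begins with $(\omega,x)$ has the form

$$
c^\pi(\omega,x)\prod_{i\le j}P_M(y_i\mid x_i),
$$

where $c^\pi$ does not depend on the completion. Summing over $\omega$ expresses $d_M^\pi(x)$, for $x\notin\mathcal K$, as a polynomial in the uncovered transition probabilities to states other than $\perp$.

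These variables range over a set with nonempty interior, because any remaining mass can be sent to $\perp$. Distinct lists give distinct monomials. Hence $\pi$ is neutral if and only if $c^\pi=c^{\pi_{\rm ref}}$.

Let $\pi$ be neutral and fix a completion $M$. The probability $p_M(\omega)$ that the trace begins with $\omega$ is then the same under $\pi$ and under the reference. Given this event, the next uncovered pair has law $\bar e_{y(\omega)}$. The conditional behavior of $\pi$ from $y(\omega)$ is a mixture of policies, so it is feasible in the program that defines $G(y(\omega))$. The rewards on uncovered pairs cancel by neutrality. Summing the rewards over the covered stretches gives

$$
J_M(\pi)-J_M(\pi_{\rm ref})\le\sum_\omega p_M(\omega)\,G(y(\omega)).
$$

Under $\pi_{\kappa^\circ}$, the next uncovered pair after $\omega$ has law $\bar e_{y(\omega)}$ by construction. By induction on the length of $\omega$, its trace has the same law as that of the reference. So $\pi_{\kappa^\circ}$ is neutral, and it attains equality in the last display. ∎

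## E Related Work

Pessimism attains single-policy coverage guarantees in linear MDPs (Jin et al., 2021), with realizable models (Uehara and Sun, 2022), and under Bellman completeness (Xie et al., 2021; Golowich and Moitra, 2024). Liu et al. (2026) study the limits of such guarantees under $Q^\star$-approximation. These results charge for error along the whole trajectory of the comparator.

The closest work is on relative pessimism. Petrik et al. (2016) introduced the model-based max–min objective for tabular MDPs. Cheng et al. (2022) obtained RPI over the behavior policy, and Bhardwaj et al. (2023) extended it to arbitrary references and general model classes. The game (3) is their game, restarted at each state and played against a credited reference.

Other methods fall back on the baseline where data are scarce (Laroche et al., 2019; Sharma et al., 2024), or propagate uncertainty only to the extent that an action shifts the next state (Krishnamurthy et al., 2023). In those works the baseline generates the data. For online tabular RL, Narang et al. (2024) show that estimating occupancy differences is not sufficient, and they add samples from a reference policy. The swap example in Section 6 is an offline instance of their observation.

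Several proof ideas have earlier sources. Charging a detour for the credits that it skips resembles the local-ratio method for interval scheduling (Bar-Noy et al., 2001). The link between error-free decisions and disagreement comes from selective classification (El-Yaniv and Wiener, 2012). Hiding a large random set of states, as in Theorem 9, follows Foster et al. (2022), whose instances violate Bellman completeness. Chen et al. (2022) separate low-rank MDPs from linear completeness in a different problem, reward-free exploration with unknown features.
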